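# Category information in wide neural networks: A heat-flow formula valid for every data distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy layer of neurons loses part of the information that its input carries about the category of a stimulus. For a wide layer and smoothly overlapping categories, Bonnasse-Gahot and Nadal found that this loss is asymptotically half the mean of $\operatorname{tr}(F_{\rm cat}F_{\rm code}^{-1})$, where $F_{\rm cat}$ and $F_{\rm code}$ are the categorical and neural Fisher information matrices. Their formula comes without an error bound, and it does not cover sharp class boundaries or data without a density.

Here we prove a finite-width formula that requires no regularity of the data. For a regular layer of $N$ cells, the loss is given by the same trace, averaged over one unit of time along the heat flow of the metric $F_{\rm code}$. For a fixed feature dimension and number of categories, the relative error is $O((\ln N)^{3/2}/\sqrt N)$ whenever the loss exceeds a fixed power of $1/N$. It tends to zero as long as the loss is $e^{-o(N^{1/3})}$. Neither this rate nor this range can be improved by any formula that involves the code only through its Fisher information. The constants in our bound do not depend on the data, on the number of categories, or on the feature dimension, which may grow with $N$.

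As consequences, we recover the original formula, extend it to data lying on lower-dimensional sets, and obtain in closed form the crossover to a $1/\sqrt N$ law at sharp boundaries.

## 1. Introduction

Observers who have learned a classification distinguish nearby stimuli best when these lie close to a class boundary. Bonnasse-Gahot and Nadal have explained this effect, known as categorical perception, by efficient coding, first for population codes [1] and then for feedforward networks [2]. Their argument rests on one formula. Let $Y$ be the category, $X\in\mathbb R^K$ the feature computed by the network, and $R$ the activity of a layer of $N\gg K$ noisy cells coding for $X$. Then, to first order in $1/N$,

$$
I[Y,R]\simeq I[Y,X]-\frac12\int \operatorname{tr}\big(F_{\rm cat}(x)F_{\rm code}^{-1}(x)\big)P(x)\,dx. \tag{1}
$$

This is obtained by Laplace's method, for a fixed smooth density and fixed smooth class probabilities. Its domain of validity, and exact bounds on the cost, are left as open questions in Ref. [2].

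These questions matter in machine learning because the law of $(Y,X)$ is itself a product of training. The early layers may fold the data onto sets of lower dimension, concentrate them near a few points, or make the transition between two classes narrower than the resolution of the code. The hypotheses behind (1) then fail.

Several neighboring results are known. For a continuous parameter with a smooth prior, the link between mutual information and Fisher information goes back to Refs. [3, 4]. The trace in (1) also gives the leading risk of Bayesian prediction in smooth models [5], and the loss $I[Y,X]-I[Y,R]$ is a minimum excess risk in the sense of Ref. [6]. Irregular data have been studied for additive noise. Sharpee and Bialek [7] expressed the noise entropy of a binary decision as an integral over the decision boundary, and Wu and Verdú [8] related the small-noise estimation error to the dimension of the prior. For diffusion channels, entropy production is governed by de Bruijn's identity [9, 10].

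The classical way to pass from a general code to a Gaussian channel, for all priors at once, is Le Cam's comparison of experiments [11, 12]; see Ref. [13] for recent Gaussian comparisons in high dimension. However, Le Cam's distance controls *differences* of risks. The loss considered here tends to zero, at a speed that depends on the data, so one needs to control a *ratio*. Small error probabilities of tests and estimators are the subject of large and moderate deviation theory [14, 15], and our error term has the form found in Cramér's theorem.

In this paper we compare a neural code with Brownian motion in its own Fisher metric, with a relative error that is uniform over the data. The result replaces (1) by a formula that holds at finite $N$ for every distribution of features and categories.

Section 2 sets the framework and the hypotheses on the coding layer, which cover standard populations with independent or correlated noise. Section 3 gives the main result, and shows with two codes of equal Fisher information that its error term is optimal. In Sec. 4 we evaluate the loss for smooth categories and for sharp boundaries, and Sec. 5 discusses the scope of the results. The proofs are in the appendices.

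## 2. General framework

### 2.1 Categories, features and coding loss

We consider a Markov chain $Y\to X\to R$. The category takes values in $\{1,\dots,M\}$, and the feature in a Borel set $\Omega\subset\mathbb R^K$. We write $\mu$ for the law of $X$ and $p_y(x)=P(y|x)$. Both are arbitrary. In particular, $X$ may be any measurable function of the stimulus with values in $\Omega$.

The coding loss is

$$
\Delta[R]=I[Y,X]-I[Y,R]=\min_q\ \mathbb E\,D_{\rm KL}\big(p(X)\,\|\,q(R)\big), \tag{2}
$$

where the minimum over decoders is reached at $q_y(r)=P(y|r)$. Where the $p_y$ are positive and differentiable, the categorical Fisher information is $F_{\rm cat}=\sum_y\nabla p_y\nabla p_y^{\mathsf T}/p_y$.

### 2.2 Regular codes

The code is a family of positive densities $P(r|x)$ with respect to a $\sigma$-finite measure $dr$, which may be discrete. It is defined for $x$ in $U=\{x:\operatorname{dist}(x,\Omega)<1\}$, and $\ell(x,r)=\ln P(r|x)$ is of class $C^3$ in $x$. We write $F=F_{\rm code}$ for its Fisher information matrix, and

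$$S(x,r)=F(x)^{-1/2}\nabla\ell(x,r)$$

for the normalized score. Norms of matrices and tensors are operator norms, and $\partial_v$ is the derivative along a unit vector $v$.

A parameter $\Lambda$ sets the probability $e^{-\Lambda}$ of the events that we neglect. We put

$$
h=\sqrt{\Lambda/N},\qquad \varepsilon=\Lambda^{3/2}/\sqrt N .
$$

We call the code *regular at level $\Lambda$, with constant $C_0\ge1$*, if the following three conditions hold.

**(H1)** The matrix $F$ extends to a smooth field of symmetric matrices on $\mathbb R^K$, with eigenvalues in $[N/C_0,\,C_0N]$ and $\|\partial_vF\|\le C_0N$.

**(H2)** There is an estimator $\hat x(r)$ such that, for each $x\in U$, the set $E_x$ of activities satisfying

$$
|\hat x(r)-x|\le C_0h,\qquad |\nabla\ell(x,r)|\le C_0Nh,\qquad \|\nabla^2\ell(x,r)+F(x)\|\le C_0Nh,
$$

$$
\sup_{x'\in U\cap B(x,1)}\|\nabla^3\ell(x',r)\|\le C_0N
$$

has probability $P(E_x|x)\ge1-e^{-\Lambda}$.

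**(H3)** For $x\in U$ and $|\xi|\le\sqrt N/C_0$,

$$
\mathbb E\big[e^{i\xi\cdot S(x,R)}\,\big|\,x\big]=e^{-|\xi|^2/2+\vartheta},\qquad |\vartheta|\le C_0|\xi|^3/\sqrt N .
$$

These are quantitative counterparts of the assumptions made on the code in Ref. [2]: the Fisher information is of order $N$, the activity localizes the feature, and the fluctuations are nearly Gaussian. None of them involves $\mu$ or $p$.

### 2.3 Independent and correlated populations

**Proposition 1.** *Let $\Omega$ be convex, of diameter at most $C_1$. Assume (H1) with constant $C_1$, and assume that the code separates features:*

$$
\int\sqrt{P(r|x)P(r|x')}\,dr\le e^{-N|x-x'|^2/C_1}\qquad(x,x'\in U). \tag{3}
$$

*Assume also that one of the following holds, for all $x\in U$ and all unit vectors $v$.*

*(a) The $N$ cells are independent given $x$, with $C^3$ log-likelihoods $\ell_i$, and $\mathbb E[e^{V_i/C_1}|x]\le2$, where*

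$$V_i=\sup_{x'\in U}\ \max_{1\le j\le3}|\partial_v^j\ell_i(x',R_i)|.$$

*(b) Given $x$, the activity is Gaussian in $\mathbb R^N$ with mean $f(x)$ and covariance $\Sigma(x)$, where $\|\Sigma^{\pm1}\|\le C_1$ and, for $1\le j\le3$, $\|\partial_v^j\Sigma\|\le C_1$ and $|\partial_v^jf|\le C_1\sqrt N$.*

*Then there is $C_0$, depending only on $C_1$, such that for $N\ge C_0$ the code is regular with constant $C_0$ at every level $K\ln N\le\Lambda\le N^{1/3}$.*

The proof is in Appendix C. The moment condition in (a) holds for Poisson cells, and for Gaussian cells with stimulus-dependent variance, when the means and variances are bounded in $C^3$ and the variances are bounded below. The cells need not be identical. Case (b) allows noise correlations that depend on the stimulus.

## 3. The mutual information for arbitrary categories

### 3.1 Blurring the data in the neural metric

Fix any extension of $F$ as in (H1), and regard it as a Riemannian metric. Let $X_t$ be the Brownian motion of this metric, started at $X_0=X$ and independent of $Y$ given $X$. Its generator is

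$$
L=\frac1{2\sqrt{\det F}}\sum_{i,j}\partial_i\Big(\sqrt{\det F}\,[F^{-1}]_{ij}\,\partial_j\Big).
$$

In one unit of time it moves by about one discrimination threshold of the code in each direction.

Whatever the data, for $t>0$ the variable $X_t$ has a smooth density $P_t$, and the class probabilities $P(y|X_t=x)$ are smooth. Let $F^{(t)}_{\rm cat}$ be their categorical Fisher information, and define

$$
\mathcal D=\frac12\int_0^1dt\int\operatorname{tr}\big(F^{(t)}_{\rm cat}(x)F_{\rm code}^{-1}(x)\big)P_t(x)\,dx. \tag{4}
$$

The correction term in (1) is what one gets by freezing the integrand at $t=0$. Unlike that term, $\mathcal D$ is always defined and finite. Indeed, de Bruijn's identity (Appendix B.1) gives

$$
\mathcal D=\Delta[X_1]. \tag{5}
$$

For explicit computations we also use the Gaussian channel

$$
Z=X+F(X)^{-1/2}\xi, \tag{6}
$$

where $\xi$ is an independent standard Gaussian vector.

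### 3.2 Main result

**Theorem 1.** *For each $C_0$ there is a constant $C$ with the following property. Let $N\ge C$ and $K\ln N\le\Lambda\le N^{1/3}$, and let the code be regular at level $\Lambda$ with constant $C_0$. Then, for every $M$ and every law of $(Y,X)$ with $X\in\Omega$,*

$$
\Big|\,I[Y,X]-I[Y,R]-\mathcal D\,\Big|\ \le\ C\,\frac{\Lambda^{3/2}}{\sqrt N}\,\mathcal D+C(\Lambda+\ln M)\,e^{-\Lambda}. \tag{7}
$$

*The same inequality holds with $\Delta[Z]$ in place of $\mathcal D$.*

The second error term can be absorbed into the first by taking

$$
\Lambda=2\big[K\ln N+\ln\ln(eM)+\ln_+(1/\mathcal D)\big],
$$

since then $(\Lambda+\ln M)e^{-\Lambda}\le2\mathcal D/N$. If this level is at most $N^{1/3}$ and the code is regular there, we obtain

$$
I[Y,R]=I[Y,X]-\frac{1+O(\Lambda^{3/2}/\sqrt N)}2\int_0^1dt\int\operatorname{tr}\big(F^{(t)}_{\rm cat}F_{\rm code}^{-1}\big)P_t\,dx. \tag{8}
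$$

The relative error vanishes whenever $\Lambda=o(N^{1/3})$. For fixed $K$ and $M$, and $\mathcal D$ at least a fixed power of $1/N$, it is $O((\ln N)^{3/2}/\sqrt N)$.

The data may depend on $N$. They may lie on a manifold, on a fractal set, or on the points of a finite training sample, and the labels may be deterministic. Since $C$ does not depend on the data, (7) holds simultaneously for all weights of the layers that compute $X\in\Omega$.

### 3.3 Main steps of the proof

We construct two random maps, which do not depend on the data. One turns the neural activity into an imitation of $X_1$, and the other turns $X_1$ into an imitation of the neural activity. For every $x$, each imitation exceeds the law it imitates by at most a *factor* $e^{O(\varepsilon)}$, apart from a mass $e^{-\Lambda}$. The integrand in (2) is nonnegative, so the same factor bounds the ratio of the losses, up to the last term of (7).

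Both maps come from a single weight $W(z,r)$, concentrated where the score at $z$ nearly vanishes. Its mean under $P(\cdot|x)$ is computed by a change of measure to $P(\cdot|z)$, under which only the center of the score distribution matters. This recentering is borrowed from classical approximations to the density of an estimator [16, 17]. The details are in Appendices A and B.

### 3.4 The limit of any description by the Fisher information

Take $K=1$ and $\Omega=[0,1]$. Let $R^+$ and $R^-$ each consist of $N$ independent exponential variables, of rate $e^{x}$ and $e^{-x}$ respectively. One may think of first-spike latencies. Both codes satisfy Proposition 1(a), and both have $F_{\rm code}\equiv N$.

**Theorem 2.** *Let $\ln N\le\Lambda=o(\sqrt N)$. Let $Y\in\{0,1\}$ with $P(Y=1)/P(Y=0)=e^{-\Lambda/6}$, and let $X=Y\sqrt{\Lambda/N}$. Then, as $N\to\infty$,*

$$
\Delta[R^\pm]=e^{-(2/9+o(1))\Lambda},\qquad \ln\frac{\Delta[R^+]}{\Delta[R^-]}=\Big(\frac2{81}+o(1)\Big)\frac{\Lambda^{3/2}}{\sqrt N}. \tag{9}
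$$

The proof is in Appendix D. In this example the last term of (7) is $o(\varepsilon\Delta[R^\pm])$, because $\varepsilon\ge e^{-\Lambda/2}$. Any formula built from the data and $F_{\rm code}$ gives the same value for the two codes. Hence no such formula can satisfy (7) with $o(\varepsilon)$ in place of $C\varepsilon$, at any level between $\ln N$ and $N^{1/3}$.

The range is also optimal. At $\Lambda=N^{1/3}$ the ratio of the two losses no longer tends to one, and for $\Lambda\gg N^{1/3}$ it diverges.

## 4. Neural geometry for smooth and sharp categories

In this section $K$ and $M$ are fixed. We consider a sequence of codes that are regular at level $(K+2)\ln N$ with a common constant, and such that $F/N$ converges pointwise on $\mathbb R^K$ to a matrix field $G$. Theorem 1 gives

$$
\Delta[R]=(1+o(1))\,\Delta[Z]+o(N^{-2}). \tag{10}
$$

It remains to evaluate the loss of the Gaussian channel, which we do in Appendix E.

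### 4.1 Smooth categories on sets of any dimension

We say that $\mu$ has tangent space $T_x$ at $x$ if the measures $A\mapsto\mu(x+\rho A)/\mu(B(x,\rho))$ converge vaguely, as $\rho\to0$, to a nonzero multiple of Lebesgue measure on the linear subspace $T_x$. By Lebesgue's differentiation theorem, this holds almost everywhere for any density on $\mathbb R^K$ or on a $C^1$ submanifold. At an atom it holds with $T_x=\{0\}$.

**Corollary 1.** *Let the data be fixed. Assume that each $\ln p_y$ is Lipschitz and differentiable $\mu$-almost everywhere, and that $\mu$ has a tangent space at $\mu$-almost every point. Let $\Pi_x$ be the orthogonal projector onto $T_x$, and let $^+$ denote the pseudoinverse. Then*

$$
\lim_{N\to\infty}N\Delta[R]=\frac12\int\operatorname{tr}\big(F_{\rm cat}(x)\,(\Pi_xG(x)\Pi_x)^+\big)\,\mu(dx). \tag{11}
$$

If $\mu$ has a density, even a discontinuous one, then $\Pi_x$ is the identity and (11) is formula (1).

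Equation (11) also covers Fisher matrices that are singular in stimulus coordinates. Suppose that the map from stimulus to feature has a Jacobian $J$ with range $T_x$. Then $J(J^{\mathsf T}GJ)^+J^{\mathsf T}=(\Pi_xG\Pi_x)^+$, and the trace in (11) equals

$$\operatorname{tr}\big[(J^{\mathsf T}F_{\rm cat}J)(J^{\mathsf T}GJ)^+\big].$$

Thus (1) holds in those coordinates with a pseudoinverse in place of the inverse.

### 4.2 From sharp to smooth boundaries

Consider two categories $\pm$, and let $X$ have a bounded continuous density $P$. Let $\mathcal B$ be the boundary of a bounded $C^2$ domain, with signed distance $d(x)$, unit normal $n=\nabla d$ and area element $d\mathcal A$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set

$$
\psi(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b,\qquad \kappa=\int_{\mathbb R}\psi\big(\Phi(u),\Phi(-u)\big)\,du\approx1.81 .
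$$

**Corollary 2.** *Let $p_\pm(x)=\Phi(\pm\sqrt N\,d(x)/w)$ with $w\ge0$ fixed, where $w=0$ means deterministic labels. Then*

$$
\lim_{N\to\infty}\sqrt N\,\Delta[R]=\kappa\int_{\mathcal B}\Big(\sqrt{w^2+n^{\mathsf T}G^{-1}n}-w\Big)P\,d\mathcal A. \tag{12}
$$

At $w=0$ this is a boundary law of the kind found in Ref. [7] for additive noise, now established for every regular code.

To compare with (1), note that two integrations by parts give $\kappa=\int\varphi^2/[\Phi(1-\Phi)]$. For these data, (1) therefore amounts at leading order to replacing the bracket in (12) by $n^{\mathsf T}G^{-1}n/(2w)$. This is accurate for large $w$, but overestimates the loss by an unbounded factor as $w\to0$.

For every $w$, the limit (12) depends on the code only through its resolution across the boundary, and it decreases when that resolution improves. The argument for categorical perception thus extends to categories with no overlap.

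## 5. Discussion

For a regular wide layer, the neural Fisher information determines the coding loss of every categorization task, down to losses of size $e^{-o(N^{1/3})}$. Below that scale it no longer does. The categorical Fisher information that enters is that of the data blurred at the resolution of the code. Formula (1) describes the case where this blurring has no effect at leading order.

The hypotheses that remain concern the coding layer. Its likelihood must be smooth and nondegenerate in the feature variable. Rectifying units are allowed in the computation of $X$, but not in the noisy layer itself. Correlations that keep $F_{\rm code}$ bounded as $N$ grows are also excluded.

The optimality in Theorem 2 is a worst-case statement over the data, and a fixed smooth task may have a smaller error. We have not determined whether the range $K=o(N^{1/3}/\ln N)$ can be enlarged.

# Appendices

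## A. Proof of the main result

### A.1 Conventions

In Appendices A and B, constants depend only on $C_0$, unless a subscript indicates otherwise, and $N$ is larger than such a constant. We use repeatedly

$$
h\le N^{-1/3},\quad \varepsilon=Nh^3=\Lambda h\le1,\quad K\le\Lambda,\quad N^{K/2}\le e^{\Lambda/2},\quad e^{-\Lambda/2}\le N^{-1/2}\le\varepsilon .
$$

For a standard Gaussian vector $\xi\in\mathbb R^K$, the identity $\mathbb Ee^{\lambda|\xi|^2}=(1-2\lambda)^{-K/2}$ at $\lambda=1/4$ and $\lambda=3/8$ gives

$$
\mathbb P(|\xi|\ge3\sqrt\Lambda)\le e^{-\Lambda},\qquad \mathbb E\big[e^{|\xi|^2/4};\,|\xi|>4\sqrt\Lambda\big]\le e^{-\Lambda}. \tag{A1}
$$

For two channels with the same output space, we write $Q'\lesssim Q$ if, for every $x\in\Omega$,

$$Q'(\cdot|x)\le e^{O(\varepsilon)}Q(\cdot|x)+\beta_x .$$

Here and below, $\beta_x$ denotes a positive measure of mass at most $e^{-\Lambda}$.

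Define

$$
k(x,z)=\frac{\sqrt{\det F(z)}}{(2\pi)^{K/2}}\ e^{-\frac12(x-z)^{\mathsf T}F(z)(x-z)} .
$$

We call a channel $Q$ with output in $\mathbb R^K$ *locally Gaussian* if, for all $x\in\Omega$, it satisfies the following.

**(G1)** For each fixed $a$, and $N$ large depending on $a$, one has $Q(dz|x)\ge e^{-O_a(\varepsilon)}k(x,z)\,dz$ on $B(x,ah)$.

**(G2)** For some constant $a_0$, one has $Q(dz|x)\le e^{O(\varepsilon)}k(x,z)\mathbf 1_{B(x,a_0h)}(z)\,dz+\beta_x(dz)$.

The channel (6) is locally Gaussian. Its density is $k(z,x)$, which by (H1) equals $k(x,z)e^{O_a(Kh+Nh^3)}$ on $B(x,ah)$, and its tail is bounded by (A1). Appendix B.2 shows that the channel $X\to X_1$ is locally Gaussian too.

### A.2 From domination to information

We write $\Delta[Q]$ for the loss of the output of a channel $Q$, and $QT$ for $Q$ followed by a Markov kernel $T$.

**Lemma 1.** *If $Q'T\lesssim Q$ for some kernel $T$, then*

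$$\Delta[Q']\le e^{O(\varepsilon)}\Delta[Q]+O\big((\Lambda+\ln M)e^{-\Lambda}\big).$$

*Proof.* Let $q$ be the optimal decoder for $Q$. Put $\delta=e^{-\Lambda}$ and $\tilde q_y=(1-\delta)q_y+\delta/M$. For every probability vector $p$,

$$
0\le D_{\rm KL}(p\|\tilde q)\le\min\big\{D_{\rm KL}(p\|q)+2\delta,\ \ln(M/\delta)\big\}.
$$

Use $\tilde q$ as a decoder for $Q'T$. By data processing and (2),

$$\Delta[Q']\le\Delta[Q'T]\le e^{O(\varepsilon)}(\Delta[Q]+2\delta)+\delta\ln(M/\delta).\qquad\square$$

### A.3 Mutual simulation of the code and of a locally Gaussian channel

**Lemma 2.** *Let $P$ be a regular code and $Q$ a locally Gaussian channel. There are kernels $T$ and $T'$ such that $PT\lesssim Q$ and $QT'\lesssim P$.*

Theorem 1 follows by applying Lemma 1 in both directions, with $Q$ the channel to $X_1$ or to $Z$, and using (5) and $\varepsilon\le1$.

*Proof.* Put $a=19C_0^3$, $\sigma=16C_0h$ and $U'=\{z:\operatorname{dist}(z,\Omega)<1/2\}$. Let $\mathcal G$ be the set of pairs $(z,r)$ with $z\in U'$ such that

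$$
|\hat x(r)-z|\le ah,\qquad \|\nabla^2\ell(z,r)+F(z)\|\le aNh,\qquad \sup_{B(z,1/4)}\|\nabla^3\ell(\cdot,r)\|\le C_0N, \tag{A2}
$$

and

$$
|S(z,r)|\le4\sigma\sqrt\Lambda. \tag{A3}
$$

Let $\varphi_\sigma$ be the centered Gaussian density on $\mathbb R^K$ with covariance $\sigma^2\mathbb I$. Define

$$
W(z,r)=\sqrt{\det F(z)}\ \varphi_\sigma\big(S(z,r)\big)\,\mathbf 1_{\mathcal G}(z,r),
$$

$$
m(z)=\int W(z,r)P(r|z)\,dr,\qquad \nu(r)=\int W(z,r)\,dz .
$$

*Step 1: change of measure.* On $\mathcal G$, condition (A3) gives $|\nabla\ell(z,r)|=O(Nh^2)$. Let $(z,r)\in\mathcal G$ and $|x-z|=O(h)$, and expand $\ell(\cdot,r)$ around $z$. The linear term, the error in the quadratic term, and the remainder are each $O(Nh^3)$. Hence

$$
P(r|x)=e^{O(\varepsilon)}\,e^{-\frac12(x-z)^{\mathsf T}F(z)(x-z)}\,P(r|z). \tag{A4}
$$

*Step 2: the integral over activities.* We show that

$$
m(z)=e^{O(\varepsilon)}(2\pi)^{-K/2}\sqrt{\det F(z)}\qquad(z\in U'). \tag{A5}
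$$

Let $\chi$ be the characteristic function of $S=S(z,R)$ under $P(\cdot|z)$. Writing $\varphi_\sigma$ as a Fourier integral,

$$
(2\pi)^{K/2}\,\mathbb E[\varphi_\sigma(S)|z]=(2\pi)^{-K/2}\int\chi(\xi)\,e^{-\sigma^2|\xi|^2/2}\,d\xi . \tag{A6}
$$

We split the integral into three regions.

- For $|\xi|\le4\sqrt\Lambda$, both $\vartheta$ in (H3) and $\sigma^2|\xi|^2$ are $O(1)$. The integrand is $e^{-|\xi|^2/2}[1+O(|\xi|^3/\sqrt N+\sigma^2|\xi|^2)]$. This region contributes $1+O(K^{3/2}/\sqrt N+K\sigma^2+e^{-\Lambda})$.
- For $4\sqrt\Lambda<|\xi|\le\sqrt N/(4C_0)$, we have $|\chi|\le e^{-|\xi|^2/4}$. By (A1) the contribution has modulus at most $e^{-\Lambda}$.
- For $|\xi|>\sqrt N/(4C_0)=4\sqrt\Lambda/\sigma$, we use $|\chi|\le1$. The contribution has modulus at most $\sigma^{-K}e^{-\Lambda}\le e^{-\Lambda/2}$.

Next we insert the indicator of $\mathcal G$. If $(z,r)\notin\mathcal G$, then either $r\notin E_z$ or (A3) fails. Since $(2\pi)^{K/2}\varphi_\sigma(S)=\sigma^{-K}e^{-|S|^2/2\sigma^2}$, the indicator lowers (A6) by at most $\sigma^{-K}(e^{-\Lambda}+e^{-8\Lambda})\le2e^{-\Lambda/2}$.

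All these errors are $O(K^{3/2}/\sqrt N)=O(\varepsilon/(\ln N)^{3/2})$. This proves (A5).

*Step 3: the integral over features.* We show that

$$
\nu(r)\le e^{O(\varepsilon)}\ \text{ for all } r,\qquad \nu(r)\ge e^{-O(\varepsilon)}\ \text{ if } r\in E_x \text{ for some } x\in\Omega. \tag{A7}
$$

If the section $\mathcal G_r=\{z:(z,r)\in\mathcal G\}$ is empty, then $\nu(r)=0$. Otherwise, choose any $z_0\in\mathcal G_r$ and put $F_0=F(z_0)$. The section lies in the closed ball of radius $2ah$ around $z_0$. On that ball, by (H1) and (A2) at $z_0$, both $F(z)$ and $-\nabla^2\ell(z,r)$ lie between $e^{-O(h)}F_0$ and $e^{O(h)}F_0$.

Thus $\ell$ is strictly concave on the ball, and the map $u(z)=F_0^{-1/2}\nabla\ell(z,r)$ is injective there. Its Jacobian determinant has modulus $e^{O(Kh)}\sqrt{\det F(z)}$. Moreover $|u|^2=e^{O(h)}|S|^2$, so (A3) gives $\varphi_\sigma(S)=e^{O(\Lambda h)}\varphi_\sigma(u)$ on $\mathcal G_r$. A change of variables yields

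$$
\nu(r)=e^{O(\varepsilon)}\int_{u(\mathcal G_r)}\varphi_\sigma(u')\,du'. \tag{A8}
$$

This proves the upper bound.

For the lower bound, let $x\in\Omega$ and $r\in E_x$, and let $B'$ be the closed ball of radius $\rho=9C_0^2h$ around $x$. By (H1) and (H2), every $z\in B'$ satisfies (A2). In particular, the eigenvalues of $-\nabla^2\ell$ are at least $N/(2C_0)$ on $B'$.

Let $b$ be any vector with $|b|\le C_0Nh$. On the boundary of $B'$,

$$
\ell(z,r)-\ell(x,r)-b\cdot(z-x)\le2C_0Nh\rho-\frac{N\rho^2}{4C_0}<0 .
$$

The left side vanishes at $z=x$, so it has an interior maximum. At that point $\nabla\ell(z,r)=b$.

The choice $b=0$ gives a point of $\mathcal G_r$, which we take as $z_0$. Now let $|u'|\le3\sigma\sqrt\Lambda$. The vector $b=F_0^{1/2}u'$ has norm $O(Nh^2)\le C_0Nh$. The corresponding point $z\in B'$ has $u(z)=u'$ and $|S|=e^{O(h)}|u'|\le4\sigma\sqrt\Lambda$, so it belongs to $\mathcal G_r$.

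Hence $u(\mathcal G_r)$ contains the ball of radius $3\sigma\sqrt\Lambda$. By (A1), the integral in (A8) is at least $1-e^{-\Lambda}$. This completes the proof of (A7).

*Step 4: the two kernels.* Set

$$
T(dz|r)=\frac{W(z,r)\,dz}{\nu(r)},\qquad T'(dr|z)=\frac{W(z,r)P(r|z)\,dr}{m(z)},
$$

with any fixed choice when $\nu(r)=0$ or $z\notin U'$. Fix $x\in\Omega$.

Activities outside $E_x$ contribute a mass at most $e^{-\Lambda}$ to $PT(\cdot|x)$. If $r\in E_x$ and $W(z,r)>0$, then $|z-x|\le(a+C_0)h$. The rest of $PT(\cdot|x)$ is therefore carried by that ball. By (A7), (A4) and (A5), its density is

$$
\int_{E_x}\frac{W(z,r)}{\nu(r)}P(r|x)\,dr\le e^{O(\varepsilon)}e^{-\frac12(x-z)^{\mathsf T}F(z)(x-z)}\,m(z)=e^{O(\varepsilon)}k(x,z).
$$

Property (G1) now gives $PT\lesssim Q$.

In the other direction, (G2) shows that, apart from a mass $e^{-\Lambda}$, the measure $QT'(\cdot|x)$ has density at most

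$$
e^{O(\varepsilon)}\int_{B(x,a_0h)}\frac{k(x,z)}{m(z)}W(z,r)P(r|z)\,dz\le e^{O(\varepsilon)}\nu(r)P(r|x)\le e^{O(\varepsilon)}P(r|x).
$$

Here we used (A5), (A4) and (A7). Thus $QT'\lesssim P$. $\square$

## B. Brownian motion in the neural metric

By (H1), $L=\frac12\operatorname{tr}(F^{-1}\nabla^2)+b\cdot\nabla$, with a drift of size $|b|=O(K/N)$. The coefficients are smooth and bounded, so the process does not explode.

### B.1 Derivation of Eq. (5)

Discard the categories of probability zero. Let $u_y(t,\cdot)$ be the density of $P(Y=y,X_t\in\cdot)$ with respect to $dV=\sqrt{\det F}\,dx$, and let $u=\sum_yu_y$. For $t>0$, these are smooth positive solutions of $\partial_tu_y=Lu_y$.

Put $g=u\ln u-\sum_yu_y\ln u_y$. Then $0\le g\le u\ln M$, and $\int g\,dV$ is the conditional entropy $H[Y|X_t]$. With $|v|_*^2=v^{\mathsf T}F^{-1}v$, the chain rule gives

$$
(\partial_t-L)g=\frac12\Big(\sum_y\frac{|\nabla u_y|_*^2}{u_y}-\frac{|\nabla u|_*^2}u\Big)=\frac u2\operatorname{tr}\big(F^{(t)}_{\rm cat}F^{-1}\big).
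$$

Multiply by smooth compactly supported cutoffs $\chi_j(x)=\chi_1(x/j)$ increasing to $1$, and integrate over $[t_0,1]\times\mathbb R^K$. The operator $L$ is symmetric with respect to $dV$, and $\|L\chi_j\|_\infty\to0$. So the term containing $Lg$ vanishes as $j\to\infty$. By monotone convergence, $H[Y|X_1]-H[Y|X_{t_0}]$ equals (4) with the time integral restricted to $[t_0,1]$.

Finally, $I[Y,X_{t_0}]\to I[Y,X]$ as $t_0\to0$, by data processing and the lower semicontinuity of mutual information under weak convergence. This proves (5).

### B.2 The channel is locally Gaussian

*Tail.* Start the process at $x_0$. Up to time $1$ the drift moves it by $O(h^2)$. The projection of its martingale part on a unit vector has quadratic variation at most $C_0/N$. Apply the exponential martingale inequality on a $1/2$-net of the unit sphere with at most $5^K$ points. For a large constant $a_0$, this gives

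$$
\mathbb P\Big(\sup_{t\le1}|X_t-x_0|\ge a_0h\Big)\le e^{-\Lambda}. \tag{B1}
$$

*Barriers.* Put $\eta=N^{-1/2}$. For fixed $z$, let $w=F(z)^{1/2}(x-z)$ and $\varrho=|w|$. For parameters $A_1\ge1$ and $A_2>0$, define

$$
\gamma_\pm(t,x,z)=\frac{\sqrt{\det F(z)}}{(2\pi t)^{K/2}}\exp\Big[-\frac{\varrho^2}{2t}\pm\eta\Big(\frac{A_1\varrho^3}t+A_2\sqrt t\Big)\Big].
$$

In the coordinate $w$, the diffusion matrix of $L$ is $\mathbb I+O(\eta\varrho)$ and the drift is $O(\eta K)$. Also

$$
\nabla\ln\gamma_\pm=-(1\mp3A_1\eta\varrho)\frac wt,\qquad \Big\|\nabla^2\ln\gamma_\pm+\frac{\mathbb I}t\Big\|\le\frac{6A_1\eta\varrho}t .
$$

In the region $A_1\eta\varrho\le1/9$ it follows that

$$
\frac{(\partial_t-L)\gamma_\pm}{\eta\,\gamma_\pm}=\pm\frac{2A_1\varrho^3}{t^2}-\frac{9A_1^2\eta\varrho^4}{2t^2}\pm\frac{A_2}{2\sqrt t}+\mathcal R,\qquad |\mathcal R|\le C'\Big(\frac{\varrho^3}{t^2}+\frac{A_1K\varrho}t\Big),
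$$

where $C'\ge1$ does not depend on $A_1$ or $A_2$.

The quartic term has modulus at most $A_1\varrho^3/(2t^2)$. Separating the cases $\varrho^2\ge C'Kt$ and $\varrho^2<C'Kt$ gives

$$\frac{C'K\varrho}t\le\frac{\varrho^3}{t^2}+\frac{(C'K)^{3/2}}{\sqrt t}.$$

We choose $A_1=2C'$ and $A_2=2A_1(C'K)^{3/2}$. Then $\pm(\partial_t-L)\gamma_\pm\ge0$ in the region above, which contains $|x-z|\le2\rho_0$ for a small constant $\rho_0$. Moreover,

$$
\gamma_\pm(1,x_0,z)=e^{O_a(\varepsilon)}k(x_0,z)\qquad\text{on }B(x_0,ah). \tag{B2}
$$

*Comparison.* Let $\phi\ge0$ be continuous and supported in $B(x_0,ah)\subset B(x_0,\rho_0/2)$. Put $v_\pm(t,x)=\int\gamma_\pm(t,x,z)\phi(z)\,dz$.

As $t\to0$, $v_\pm\to\phi$ uniformly on the closed ball of radius $\rho_0$ around $x_0$. This follows from the substitution $z=x+\sqrt t\,z'$, since the cubic term in the exponent is at most $\varrho^2/(9t)$ and the integrand therefore has a Gaussian bound.

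Let $\tau$ be the exit time from $B(x_0,\rho_0)$. By Itô's formula, $v_+(1-t,X_t)$ stopped at $\tau$ is a nonnegative supermartingale, and $v_-(1-t,X_t)$ stopped at $\tau$ is a bounded submartingale. Therefore

$$
v_-(1,x_0)-\sup_{t\le1,\ |x-x_0|=\rho_0}v_-(t,x)\ \le\ \mathbb E[\phi(X_1);\tau>1]\ \le\ v_+(1,x_0).
$$

The upper bound, together with (B1) and (B2), gives (G2).

For the lower bound, let $|x-x_0|=\rho_0$ and $z\in B(x_0,ah)$. Then

$$\gamma_-(t,x,z)\le(2\pi t)^{-K/2}\sqrt{\det F(z)}\,e^{-cN/t}$$

for a constant $c>0$. The right side increases with $t\le1$, because $K\le2cN$. It is thus at most $e^{-cN/2}k(x_0,z)$. With (B2), this gives (G1).

## C. Regularity of independent and correlated populations

We prove Proposition 1. Constants now depend only on $C_1$. In both cases one may differentiate twice under the integral sign, so the score is centered, with covariance $F=-\mathbb E\nabla^2\ell$.

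*Derivative bounds.* Fix $x\in U$ and a unit vector $v$. We claim that, outside an event of probability $O(e^{-3\Lambda})$,

$$
|\partial_v\ell(x,R)|+|\partial_v^2\ell(x,R)+v^{\mathsf T}F(x)v|=O(\sqrt{N\Lambda}),\qquad \sup_{x'\in U}|\partial_v^3\ell(x',R)|=O(N). \tag{C1}
$$

In case (a), the first bound is Bernstein's inequality for independent subexponential variables. The second follows from $\mathbb P(\sum_iV_i>2C_1N)\le2^Ne^{-2N}$.

In case (b), write $R=f(x)+\Sigma(x)^{1/2}\zeta$ with $\zeta$ standard Gaussian. Since $|f(x)-f(x')|=O(\sqrt N)$ on $U$, each $\partial_v^j\ell(x',R)$ with $1\le j\le3$ has the form

$$c_0+\beta\cdot\zeta+\zeta^{\mathsf T}A\zeta,\qquad |c_0|=O(N),\quad|\beta|=O(\sqrt N),\quad\|A\|=O(1).$$

The first bound follows from the Gaussian tail of $\beta\cdot\zeta$ and from Bernstein's inequality after diagonalizing $A$. The second follows from $\mathbb P(|\zeta|^2>9N)\le e^{-N}$.

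The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. For order at most three, it is therefore at most twice the largest modulus of the diagonal values on a $1/6$-net of the unit sphere. Such a net can be chosen with at most $13^K\le e^\Lambda$ points. A union bound in (C1) gives the three derivative bounds of (H2), with failure probability $O(e^{-2\Lambda})$.

*The estimator.* Let $\hat x$ maximize $\ell(\cdot,r)$ over a $1/N$-net of $U$ with at most $N^{2K}\le e^{2\Lambda}$ points. When the derivative bounds hold, the net point nearest to $x$ has log-likelihood at least $\ell(x,r)-1$, and hence so does $\hat x$. For any net point $x'$, Markov's inequality and (3) give

$$
\mathbb P\big(\ell(x',R)\ge\ell(x,R)-1\,\big|\,x\big)\le e^{1/2-N|x-x'|^2/C_1}.
$$

Summing over the net points with $|x'-x|>C_0h$ completes (H2), for $C_0$ large.

*The characteristic function.* In case (a), $\xi\cdot S=\lambda\sum_i\partial_v\ell_i$ for a unit vector $v$ and some $\lambda=O(|\xi|/\sqrt N)$. The summands are independent and centered, with bounded third absolute moments. For small $\lambda$, each contributes $-\frac12\lambda^2\operatorname{Var}(\partial_v\ell_i)+O(|\lambda|^3)$ to the logarithm of the characteristic function. Summing gives (H3).

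In case (b), after a rotation of $\zeta$,

$$
\xi\cdot S=\sum_j\big[\beta_j\zeta_j+\alpha_j(\zeta_j^2-1)\big],\qquad|\alpha_j|=O(|\xi|/\sqrt N),\qquad\sum_j(\beta_j^2+2\alpha_j^2)=|\xi|^2 .
$$

The $j$th term contributes

$$
-i\alpha_j-\tfrac12\ln(1-2i\alpha_j)-\frac{\beta_j^2}{2(1-2i\alpha_j)}=-\tfrac12(\beta_j^2+2\alpha_j^2)\big(1+O(|\alpha_j|)\big),
$$

and (H3) follows again. $\square$

## D. Two codes with the same Fisher information

We prove Theorem 2. The log-likelihood of one cell is $\pm x-e^{\pm x}r_i$, and the left side of (3) equals $\cosh((x-x')/2)^{-N}$. Thus $F=N$ and Proposition 1(a) applies.

Put $\theta=\pm h$ for the code $R^\pm$. Let $\pi_y$ be the class frequencies, and $P_y$ the density of the activity given $Y=y$. The log odds ratio is

$$
V=\ln\frac{\pi_1P_1}{\pi_0P_0}=-\frac\Lambda6+N\theta-(e^\theta-1)\sum_ir_i .
$$

Let $\lambda=(1+2e^\theta)/3$. The function $P_0^{1/3}P_1^{2/3}$ equals $(e^{2\theta/3}/\lambda)^N$ times the density of $N$ independent exponential variables of rate $\lambda$. Denote the expectation under this last density by $\mathbb E_*$. Since $X$ determines $Y$,

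$$
\Delta[R^\pm]=\int\psi(\pi_0P_0,\pi_1P_1)\,dr=\pi_0^{1/3}\pi_1^{2/3}\Big(\frac{e^{2\theta/3}}\lambda\Big)^N\,\mathbb E_*\,\omega(V), \tag{D1}
$$

where $\omega(v)=e^{-2v/3}\psi(1,e^v)$ is positive and integrable.

A Taylor expansion gives $\ln\lambda=\frac23\theta+\frac19\theta^2-\frac1{81}\theta^3+O(\theta^4)$. Therefore

$$
N\ln\frac{e^{2\theta/3}}\lambda=-\frac\Lambda9\pm\frac\varepsilon{81}+O(\varepsilon h). \tag{D2}
$$

Similarly, $(e^\theta-1)/\lambda=\theta-\theta^2/6+O(\theta^3)$. Under $\mathbb E_*$, the variable $V$ thus has mean $O(\varepsilon)$ and standard deviation $\sqrt\Lambda(1+O(h))$.

Now $V$ is an affine function of a Gamma variable of shape $N$. By the local limit theorem [18, Sec. XVI.2], the density of the standardized Gamma variable is $\varphi+O(N^{-1/2})$, uniformly on $\mathbb R$. Since $\varphi'(u)$ and $u\varphi'(u)$ are bounded, the density of $V$ is

$$\Lambda^{-1/2}\big[\varphi(v/\sqrt\Lambda)+O(\Lambda/\sqrt N)\big],$$

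uniformly in $v$. It follows that

$$
\mathbb E_*\,\omega(V)=\frac{1+O(\Lambda/\sqrt N)}{\sqrt\Lambda}\int\omega(v)\,\varphi(v/\sqrt\Lambda)\,dv. \tag{D3}
$$

The last integral is the same for both codes, and tends to $\varphi(0)\int\omega>0$.

Finally, $\ln(\pi_0^{1/3}\pi_1^{2/3})=-\Lambda/9+o(1)$, and both $\varepsilon h$ and $\Lambda/\sqrt N$ are $o(\varepsilon)$. Inserting (D2) and (D3) into (D1) gives (9). $\square$

## E. Evaluation of the Gaussian loss

By (10), it suffices to prove the two corollaries for $Z$. Constants may now depend on $K$ and on the data. By (H1), $F(x+v/\sqrt N)/N\to G(x)$ locally uniformly in $v$. Also, the density of the channel satisfies

$$
Q(z|x)\le CN^{K/2}e^{-cN|z-x|^2}. \tag{E1}
$$

### E.1 Proof of Corollary 1

Let $X'$ be a conditionally independent copy of $X$ given $Z$. The optimal decoder is then $q(Z)=\mathbb E[p(X')|Z]$.

*Pointwise limit.* Fix $X=x$ at a point where $T_x$ exists and $p$ is differentiable, and fix the value of $\xi$ in (6). The ratio $\mu(B(x,2\rho))/\mu(B(x,\rho))$ has a finite limit as $\rho\to0$, so it is bounded over all $\rho>0$. The rescaled measures of Sec. 4.1 therefore have polynomial volume growth, uniformly in $\rho$.

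In the variable $v=\sqrt N(X'-x)$, the likelihood divided by $N^{K/2}$ converges locally uniformly to a positive multiple of $e^{-|G(x)^{1/2}v-\xi|^2/2}$. By (E1), it has a Gaussian bound that is uniform in $N$. Hence the posterior law of $v$ converges, with all its moments, to a Gaussian law on $T_x$. The mean of this law is $\Gamma G^{1/2}\xi$, where $\Gamma=(\Pi_xG\Pi_x)^+$.

Since $p_y$ is Lipschitz and differentiable at $x$, we get $\sqrt N(q_y(Z)-p_y(x))\to\nabla p_y\cdot\Gamma G^{1/2}\xi$. Therefore

$$
N\,D_{\rm KL}\big(p(x)\|q(Z)\big)\longrightarrow\frac12\sum_y\frac{(\nabla p_y\cdot\Gamma G^{1/2}\xi)^2}{p_y}. \tag{E2}
$$

Because $\Gamma G\Gamma=\Gamma$, the mean of this limit over $\xi$ is $\frac12\operatorname{tr}(F_{\rm cat}\Gamma)$.

*Uniform integrability.* For positive probability vectors,

$$D_{\rm KL}(p\|p')\le\sum_y(p_y-p'_y)\ln\frac{p_y}{p'_y}\le\sum_y(p_y+p'_y)\ln^2\frac{p_y}{p'_y}.$$

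By convexity and the Lipschitz hypothesis, the left side of (E2) is at most $CN\,\mathbb E[|X-X'|^2\,|\,X,Z]$.

The pair $(X',Z)$ has the same law as $(X,Z)$, so $\mathbb E|X-X'|^4\le16\,\mathbb E|X-Z|^4=O(N^{-2})$. The left side of (E2) is thus bounded in $L^2$, and we may take expectations. This gives (11). $\square$

### E.2 Proof of Corollary 2

Let $u_\pm(z)=\int Q(z|x)p_\pm(x)P(x)\,dx$, so that $H[Y|Z]=\int\psi(u_+,u_-)\,dz$. By (E1), both functions $u_\pm$ are bounded uniformly in $N$.

Splitting the integral over $x$ at $|x-z|=|d(z)|/2$ gives $\min(u_+,u_-)\le Ce^{-cNd(z)^2}$. Since $\psi(a,b)\le2\sqrt{ab}$, the integrand of $H[Y|Z]$ obeys a bound of the same form. The region outside a fixed tubular neighborhood of $\mathcal B$ thus contributes an exponentially small amount.

Inside the neighborhood, write $z=x_0+s\,n(x_0)/\sqrt N$ with $x_0\in\mathcal B$, and substitute $x=z+v/\sqrt N$ in $u_\pm$. Then $\sqrt N\,d(x)\to s+n\cdot v$, and the weight of $v$ converges to the centered Gaussian density of covariance $G(x_0)^{-1}$. Hence

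$$
u_\pm(z)\longrightarrow P(x_0)\,\Phi\Big(\frac{\pm s}{\sqrt{w^2+n^{\mathsf T}G^{-1}n}}\Big).
$$

The function $\psi$ is homogeneous of degree one. Dominated convergence in $(x_0,s)$ gives

$$
\sqrt N\,H[Y|Z]\longrightarrow\kappa\int_{\mathcal B}\sqrt{w^2+n^{\mathsf T}G^{-1}n}\;P\,d\mathcal A .
$$

The same coordinates give $\sqrt N\,H[Y|X]\to\kappa w\int_{\mathcal B}P\,d\mathcal A$. The difference of the two limits is (12). $\square$

## References

[1] L. Bonnasse-Gahot and J.-P. Nadal (2008). Neural coding of categories: information efficiency and optimal population codes. *Journal of Computational Neuroscience* 25, 169–187.

[2] L. Bonnasse-Gahot and J.-P. Nadal (2025). Category learning in deep neural networks: Information content and geometry of internal representations. *Physical Review E*, doi:10.1103/mp35-bdx5; arXiv:2510.19021.

[3] B. S. Clarke and A. R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36, 453–471.

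[4] N. Brunel and J.-P. Nadal (1998). Mutual information, Fisher information, and population coding. *Neural Computation* 10, 1731–1757.

[5] F. Komaki (2015). Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different. *Bayesian Analysis* 10, 31–51.

[6] A. Xu and M. Raginsky (2020). Minimum excess risk in Bayesian learning. arXiv:2012.14868.

[7] T. Sharpee and W. Bialek (2007). Neural decision boundaries for maximal information transmission. *PLoS ONE* 2, e646; arXiv:q-bio/0703046.

[8] Y. Wu and S. Verdú (2011). MMSE dimension. *IEEE Transactions on Information Theory* 57, 4857–4879.

[9] A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

[10] A. Wibisono, V. Jog and P.-L. Loh (2017). Information and estimation in Fokker–Planck channels. arXiv:1702.03656.

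[11] L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

[12] I. Grama and M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields* 111, 167–214.

[13] W. Zou and G. Reeves (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

[14] A. Puhalskii and V. Spokoiny (1998). On large-deviation efficiency in statistical inference. *Bernoulli* 4, 203–272.

[15] M. Ermakov (2026). Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736.

[16] J. Durbin (1980). Approximations for densities of sufficient estimators. *Biometrika* 67, 311–333.

[17] I. M. Skovgaard (1990). On the density of minimum contrast estimators. *Annals of Statistics* 18, 779–789.

[18] W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
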